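# Sharp Consistency Conditions for the Maximum-Norm Dependence Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the Kac independence measure (KacIM) $\kappa$, the largest gap between a joint characteristic function and the product of its marginals. Its empirical version, maximized over frequencies of norm at most $T_n$, is known to be consistent in fixed dimension when $\log T_n=o(n)$. We improve this result in two ways. First, we give an explicit necessary and sufficient condition for uniform convergence of the empirical gap. It applies to every distribution with non-constant marginals, needs no moments, and comes with dimension-free finite-sample bounds. Second, when the characteristic function vanishes at infinity, we find the exact limit of the estimator, also in growing dimension $d$. For a fixed distribution, consistency then holds if and only if $\limsup d\log T_n/n\le\Lambda^*(\kappa)$, where $\Lambda^*$ is the Legendre transform of the logarithm of the Bessel function $I_0$. The same constant is the detection threshold for arbitrary tests of independence.

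## 1 Introduction

Dependence measures are used both as test statistics and as training objectives in machine learning. In either role, a large empirical value should reflect dependence in the population. This is a particular concern for KacIM (Daniušis et al., 2022), which is a maximum over frequencies. A narrow search can miss the dependence, while a wide one finds spurious peaks.

In this study we determine how wide the search can be. Section 2 recalls the measure and the known consistency theorem. Section 3 introduces our criterion and proves the main results: two-sided error bounds for all distributions (Theorem 2), the exact limit of the estimator (Theorem 3), and the optimality of the resulting threshold (Theorem 4). Section 4 summarizes the results and their limitations.

## 2 Previous work

Dependence has been measured through kernels (Gretton et al., 2005) and through weighted $L^2$ norms of characteristic functions (Feuerverger, 1993; Székely et al., 2007). The maximum-norm measure was proposed by Daniušis et al. (2022) and developed further, as the uniform Fourier dependence measure, by Daniušis et al. (2025).

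### 2.1 Characteristic-function-based methods

Let $Z=(X,Y)$ take values in $\mathbb R^{d_X}\times\mathbb R^{d_Y}$, let $d=d_X+d_Y$, and let $Z_j=(X_j,Y_j)$, $j\ge0$, be independent copies of $Z$. For $\gamma=(\alpha,\beta)$, the characteristic function (CF) and the empirical CF are
$$\phi(\gamma)=\mathbb Ee^{i\gamma^TZ},\qquad \phi_n(\gamma)=\frac1n\sum_{j=1}^ne^{i\gamma^TZ_j}.$$
Put $\Delta(\gamma)=\phi(\alpha,\beta)-\phi(\alpha,0)\phi(0,\beta)$, and define $\Delta_n$ from $\phi_n$ in the same way. Both are covariances of unimodular variables, so $|\Delta|,|\Delta_n|\le1$ and $\mathbb E\Delta_n=(1-1/n)\Delta$.

Write $B_T$ for the closed Euclidean ball of radius $T$, and $\|f\|_T=\sup_{B_T}|f|$. KacIM, its direct estimator on a ball, and its Gaussian-smoothed estimator are
$$\kappa=\sup_\gamma|\Delta(\gamma)|,\qquad \kappa_n(T)=\|\Delta_n\|_T,\qquad \widetilde\kappa_n(h)=\sup_\gamma e^{-h^2\|\gamma\|^2/2}|\Delta_n(\gamma)|.$$
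Daniušis et al. (2022) proved the following, using a theorem of Csörgő and Totik (1983) and its smoothed analogue.

**Theorem 1.** *Fix the law of $Z$. If $T_n\to\infty$ and $\log T_n/n\to0$, then almost surely $\|\Delta_n-\Delta\|_{T_n}\to0$, $\kappa_n(T_n)\to\kappa$ and $\widetilde\kappa_n(1/T_n)\to\kappa$.*

**Motivation and connection to earlier results.** Csörgő and Totik also showed that $\log T_n=o(n)$ is necessary for $\|\phi_n-\phi\|_{T_n}\to0$ when $\phi$ vanishes at infinity. For discrete laws no restriction is needed (Feuerverger and Mureika, 1977). Rates were studied by Yukich (1985), and finite-sample bounds under a second moment were obtained by Sriperumbudur and Szabó (2015). These results leave two questions.

1.) What is the right condition for a given law, which may be singular, heavy-tailed or high-dimensional?

2.) The number $\kappa_n(T_n)$ may converge to $\kappa$ even when $\Delta_n$ does not converge uniformly. When does the estimator itself fail, and what is its limit then?

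## 3 Proposed criterion

Let $\nu$ be the Gaussian law $N(0,(T^2/n)\,\mathrm{Id})$ on $\mathbb R^d$, and define
$$H_n(T)=-\frac1n\log\int\exp\{-n(1-|\phi(t)|^2)\}\,\nu(dt).\tag{1}$$
Our criterion is $H_n(T_n)\to0$.

**Proposition 1.** *The index (1) has the following properties.*

1. *$0\le H_n(T)\le1$.*
2. *For every $\rho>0$, $H_n(T)\le\sup_{B_\rho}(1-|\phi|^2)-\frac1n\log\nu(B_\rho)$.*
3. *If $Z$ has covariance matrix $\Sigma$, then $H_n(T)\le\frac1{2n}\log\det(\mathrm{Id}+2T^2\Sigma)$.*

*Proof.* Property 1 follows from $|\phi|\le1$. Property 2 follows by restricting the integral to $B_\rho$. For Property 3, use $1-|\phi(t)|^2=\mathbb E[1-\cos t^T(Z_1-Z_0)]\le t^T\Sigma t$ and evaluate the Gaussian integral. ∎

For fixed $d$ and $\rho$, we have $-\log\nu(B_\rho)=O(\log(2+T))$. By Property 2 and the continuity of $\phi$, the hypothesis of Theorem 1 therefore implies $H_n(T_n)\to0$.

### 3.1 Estimation

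Throughout, $C$ denotes a universal constant that may change from line to line. Let $\varepsilon_j$ be independent random signs and $\mathbb D$ the closed unit disc. For bounded $V\subset\mathbb C^n$, put
$$b(V)=\mathbb E\sup_{v\in V}\Big|\sum_j\varepsilon_jv_j\Big|.$$
We use five standard facts.

**(F1) Concentration** (McDiarmid, 1989). Let $W=\sup_A|\Delta_n-f|$, where the set $A$ and the bounded function $f$ are deterministic. Changing one observation changes $W$ by at most $6/n$. Hence $\mathbb P(\pm(W-\mathbb EW)\ge x)\le e^{-nx^2/18}$ for $x\ge0$. By Borel–Cantelli, $W-\mathbb EW\to0$ almost surely, even if $A$, $f$ and the law depend on $n$.

**(F2) Symmetrization and multipliers** (Ledoux and Talagrand, 1991). For a bounded separable class of functions,
$$\tfrac12\mathbb E\sup_f\Big|\sum_j\varepsilon_j(f(Z_j)-\mathbb Ef)\Big|\le\mathbb E\sup_f\Big|\sum_j(f(Z_j)-\mathbb Ef)\Big|\le2\mathbb E\sup_f\Big|\sum_j\varepsilon_jf(Z_j)\Big|.$$
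Multiplying the coordinates of $V$ by fixed complex numbers of modulus at most $a$ gives a set $V'$ with $b(V')\le2a\,b(V)$.

**(F3) Finite sets.** If $V\subset\mathbb D^n$ is finite, then $b(V)\le C\sqrt{n\log(2|V|)}$.

**(F4) Contraction** (Maurer, 2016). Suppose real functions $p_j$ and vector functions $q_j$ satisfy $|p_j(s)-p_j(s')|\le\|q_j(s)-q_j(s')\|$. Then
$$\mathbb E\sup_s\sum_j\varepsilon_jp_j(s)\le\sqrt2\,\mathbb E\sup_s\sum_{j,l}\varepsilon_{jl}q_{jl}(s).$$
Now let $u:S\to\mathbb D^n$ and bounded $v,w:S\to\mathbb C^n$ satisfy $|u_j(s)-u_j(s')|\le|v_j(s)-v_j(s')|+|w_j(s)-w_j(s')|$. Applying the inequality to the real and imaginary parts of $\pm(u-u(s_0))$, for a fixed $s_0\in S$, gives
$$b(u(S))\le\sqrt n+C\,b(v(S))+C\,b(w(S)).$$

**(F5) Minoration** (Talagrand, 2021, Section 6.4). A set $V$ of $m$ points in $[-1,1]^n$ with mutual distances at least $a$ has $b(V)\ge C^{-1}\min\{a\sqrt{\log m},a^2\}$. For a general $V\subset\mathbb D^n$, apply this with $a^2=2Cb(V)$ to maximal separated subsets of $\operatorname{Re}V$ and $\operatorname{Im}V$. It follows that $V$ is covered by at most $e^{Cb(V)}$ Borel sets of squared diameter at most $Cb(V)$.

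The main step concerns a fixed sample.

**Lemma 1.** *For $z_1,\dots,z_n\in\mathbb R^d$, put*
$$u(t)=(e^{it^Tz_j})_{j\le n},\qquad Q(t)=\sum_j(1-\cos t^Tz_j),\qquad L=1-\log\int e^{-Q}d\nu.$$
*Then $C^{-1}L\le b(u(B_T))\le C\sqrt{nL}$.*

*Proof.* Write $b=b(u(B_T))$, so that $1\le b\le n$. Since $\|u(s)-u(t)\|^2=2Q(s-t)$, the function $\sqrt{Q(s-t)}$ is a pseudometric.

*Lower bound.* By (F5), $B_T$ splits into $m\le e^{Cb}$ Borel cells, within each of which $Q(s-t)\le Cb$. Let $t_1,t_2$ be independent with law $N(0,T^2\mathrm{Id}/(2n))$, so that $t_1-t_2\sim\nu$. Let $\Pi$ be the orthogonal projection onto the span of the $z_j$.

The rank of $\Pi$ is at most $n$, so $\mathbb E\|\Pi t_1\|^2\le T^2/2$ and $\mathbb P(\Pi t_1\in B_T)\ge1/2$. By Cauchy–Schwarz, $\Pi t_1$ and $\Pi t_2$ lie in a common cell with probability at least $1/(4m)$. As $Q\circ\Pi=Q$, we obtain $\int e^{-Q}d\nu\ge e^{-Cb}/(4m)$. Thus $L\le Cb$.

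*Upper bound.* We may assume $L\le n$. Put $k=\lceil\sqrt{n/L}\,\rceil$, so that $n/k^2\le L$ and $kL\le2\sqrt{nL}$. For Borel $f\ge0$ and $s\in\mathbb R^d$,
$$\int f\,d\nu\ge e^{-n\|s\|^2/(2T^2)}\int\sqrt{f(s+t)f(s-t)}\,\nu(dt).\tag{2}$$
To see this, substitute $s+t$ and $s-t$ in the left integral, average the two expressions, and use the arithmetic–geometric mean inequality.

We first build a net. The symmetric set $E=\{Q\le L\}$ satisfies $e^{1-L}\le\nu(E)+e^{-L}$, so $\nu(E)\ge e^{-L}$. By (2), $\nu(a+E)\ge e^{-3L/2}$ for all $a\in B_{T/k}$. The sets $a+E$ and $a'+E$ are disjoint when $Q(a-a')>4L$. A maximal set $N\subset B_{T/k}$ with this separation therefore has $|N|\le e^{3L/2}$. By maximality,
$$B_T\subset k(N+S),\qquad S=\{s\in B_{2T/k}:Q(s)\le4L\}.$$

Next we control the fluctuations on $S$. Let
$$F(t)=\frac12\sum_j\varepsilon_j\sin t^Tz_j-\frac14Q(t).$$
Since $\sin^2\theta\le2(1-\cos\theta)$, we have $\mathbb Ee^{F(t)}\le1$. The addition formulas give
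$$\frac{F(s+t)+F(s-t)}2=F(s)-\sum_j\Big(\frac{\varepsilon_j}2\sin s^Tz_j+\frac14\cos s^Tz_j\Big)(1-\cos t^Tz_j)\ge F(s)-Q(t).$$
Hence (2) yields $\log\int e^Fd\nu\ge F(s)-3L$ for all $s\in S$. By Jensen's inequality, $\mathbb E\sup_SF\le3L$.

As $S$ is symmetric and $Q\le4L$ on $S$, it follows that $\mathbb E\sup_S|\sum_j\varepsilon_j\sin s^Tz_j|\le8L$. Also $|\sum_j\varepsilon_j(\cos s^Tz_j-1)|\le4L$ on $S$. Therefore $b(u(S)-\mathbf 1)\le12L$.

Finally, $u_j(ka+ks)=u_j(ka)u_j(s)^k$. Apply (F4) on $N\times S$ with $v=u(ka)$ and $w=k(u(s)-\mathbf 1)$, and then apply (F3). This gives $b\le\sqrt n+C\sqrt{nL}+CkL\le C\sqrt{nL}$. ∎

If $X$ or $Y$ is constant, then $\Delta_n=\Delta=0$. A lower bound must therefore involve the non-degeneracy of the marginals, which we measure by
$$\sigma(T)=1-\max\Big\{\min_{\|\alpha\|\le T/2}|\phi(\alpha,0)|,\ \min_{\|\beta\|\le T/2}|\phi(0,\beta)|\Big\}.$$
This function is nondecreasing. It is positive for every $T>0$ when neither $X$ nor $Y$ is constant.

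**Theorem 2.** *For every law of $(X,Y)$, in any dimensions, and for all $n\ge1$ and $T>0$,*
$$\frac{\sigma(T)H_n(T)}C-\frac C{\sqrt n}\ \le\ \mathbb E\|\Delta_n-\Delta\|_T\ \le\ C\sqrt{H_n(T)+\frac1n}.$$
*The same bounds, without the factor $\sigma(T)$, hold for $\mathbb E\|\phi_n-\phi\|_T$.*

*Proof.* Let $\mathcal R(T)=\mathbb E\sup_{\gamma\in B_T}|\frac1n\sum_j\varepsilon_je^{i\gamma^TZ_j}|$. We first show that
$$C^{-1}H_n(T)\le\mathcal R(T)\le C\sqrt{H_n(T)+1/n}.\tag{3}$$

For the upper bound, use Lemma 1 with $z_j=Z_j-Z_0$. This translation does not change the modulus of the signed sum, and it gives $\mathbb EQ=n(1-|\phi|^2)$. By Hölder's inequality, $L$ is a concave functional of $Q$. Hence $\mathbb EL\le1+nH_n(T)$, and the bound follows.

For the lower bound, use $z_j=Z_j$. We have $e^{-x}\le1-2x/5$ on $[0,2]$, and $1-|\phi|^2\le2(1-\operatorname{Re}\phi)$. Hence $\mathbb Ee^{-Q}\le e^{-n(1-|\phi|^2)/5}$. Two applications of Jensen's inequality give
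$$Cn\mathcal R(T)\ge\mathbb EL\ge-\log\int e^{-n(1-|\phi|^2)/5}d\nu\ge nH_n(T)/5.$$
This proves (3).

By (F2),
$$\tfrac12\big(\mathcal R(T)-n^{-1/2}\big)\le\mathbb E\|\phi_n-\phi\|_T\le2\mathcal R(T).$$
Moreover $\|\Delta_n-\Delta\|_T\le3\|\phi_n-\phi\|_T$. It remains to bound $D=\mathbb E\|\Delta_n-\Delta\|_T$ from below when $\sigma=\sigma(T)>0$.

Choose $\beta$ with $\|\beta\|\le T/2$ and $|\phi(0,\beta)|\le1-\sigma$. For $\|\alpha\|\le T/2$, put
$$f_\alpha(x,y)=e^{i\alpha^Tx}\big(e^{i\beta^Ty}-\phi(0,\beta)\big).$$
Then $\mathbb Ef_\alpha=\Delta(\alpha,\beta)$. The empirical mean of $f_\alpha$ differs from $\Delta_n(\alpha,\beta)$ by at most $|\phi_n(0,\beta)-\phi(0,\beta)|$, whose expectation is at most $n^{-1/2}$. Since $|\mathbb Ef_\alpha|\le1$, symmetrization gives
$$\mathbb E\sup_\alpha\Big|\frac1n\sum_j\varepsilon_jf_\alpha(Z_j)\Big|\le2D+3n^{-1/2}.$$
The second factor of $f_\alpha$ does not depend on $\alpha$ and has modulus at least $\sigma$. Dividing by it and using (F2), we get
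$$\mathcal R_X:=\mathbb E\sup_{\|\alpha\|\le T/2}\Big|\frac1n\sum_j\varepsilon_je^{i\alpha^TX_j}\Big|\le\frac{4D+6n^{-1/2}}\sigma.$$
The analogous quantity $\mathcal R_Y$ obeys the same bound. Since $e^{i\gamma^Tz}=(e^{i\alpha^Tx/2})^2(e^{i\beta^Ty/2})^2$, (F4) gives $\mathcal R(T)\le n^{-1/2}+C(\mathcal R_X+\mathcal R_Y)$. Thus $\sigma\mathcal R(T)\le C(D+n^{-1/2})$, and (3) completes the proof. ∎

### 3.2 Estimator consistency

From now on, the law and the dimensions may depend on $n$ unless they are declared fixed. We suppress this dependence in the notation.

**Direct estimator, arbitrary laws.** Theorem 2 answers the first question of Section 2.1.

**Corollary 1.** *If $\liminf\sigma(T_n)>0$, the following are equivalent:*

1. *$H_n(T_n)\to0$;*
2. *$\|\Delta_n-\Delta\|_{T_n}\to0$ almost surely;*
3. *$\|\Delta_n-\Delta\|_{T_n}\to0$ in probability.*

*In particular, fix a law with non-constant $X$ and $Y$, and let $T_n\to\infty$. Then $H_n(T_n)\to0$ is sufficient for $\kappa_n(T_n)\to\kappa$ almost surely. It is also necessary when $X$ and $Y$ are independent.*

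*Proof.* By boundedness and (F1), each of statements 2 and 3 is equivalent to $\mathbb E\|\Delta_n-\Delta\|_{T_n}\to0$. Now apply Theorem 2. For the last claims, note that $\|\Delta\|_{T_n}\to\kappa$, and that $\Delta=0$ under independence. ∎

**Example.** Let $X$ and $Y$ be independent copies of the continuous singular variable $\sum_{k\ge1}a_k\varepsilon_k$, where $a_k=2^{-2^k}$. Then, for $T_n\to\infty$,
$$\kappa_n(T_n)\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad\log\log T_n=o(n/\log n).$$
To prove this, put $K=\lfloor\log_2\log_2T_n\rfloor$ and $s(t)=\sum_k\sin^2(a_kt)$. The marginal CF $\phi_X(t)=\prod_k\cos(a_kt)$ satisfies $1-s\le\phi_X^2\le e^{-s}$. Let $t\sim N(0,T_n^2/n)$.

Suppose that $K\log n=o(n)$. Divide the circle into $n$ equal arcs. Classify the points $x\in[-T_n,T_n]$ by the arcs containing $e^{ia_kx}$ for $k\le K+1$. The common-cell argument of Lemma 1 shows that, with probability at least $n^{-K-1}/4$,
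$$s(t)\le(K+1)(2\pi/n)^2+4T_n^2\sum_{k>K+1}a_k^2=o(1).$$
Since $1-|\phi(\alpha,\beta)|^2\le s(\alpha)+s(\beta)$, we obtain $H_n(T_n)\le o(1)+\frac2n\log(4n^{K+1})\to0$.

Suppose instead that $K\log n\ge\epsilon n$ along a subsequence, and take $n$ large. If $\phi_X(t)^2\ge1/2$, then $s(t)\le1$. So at least $K/4$ indices $k\in(K/2,K)$ satisfy $\sin^2(a_kt)\le8/K$.

The $k$th such condition defines a $\pi/a_k$-periodic union of intervals, of density at most $C/\sqrt K$. Its intervals are longer than the periods of all smaller indices. Imposing the conditions in decreasing order of $k$ shows that any $\lceil K/4\rceil$ of them define a set of density at most $(C/\sqrt K)^{K/4}$. This set has period at most $\pi\sqrt{T_n}\le T_n/\sqrt n$, so its Gaussian measure is at most $C$ times its density. Summing over the sets of indices gives
$$e^{-nH_n(T_n)}\le e^{-n/2}+C2^K(C/\sqrt K)^{K/4}.$$
The right side is exponentially small in $n$, so $H_n(T_n)\not\to0$. Corollary 1 now gives both directions.

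**Direct estimator, decaying CFs.** We turn to the second question. Call a sequence of laws *regular* if there are functions $\omega$ and $\eta$, independent of $n$, with $\omega(0+)=0$ and $\eta(\infty)=0$, such that
$$1-|\phi(\gamma)|^2\le\omega(\rho)\ \text{ for }\|\gamma\|\le\rho,\qquad|\phi(\gamma)|\le\eta(R)\ \text{ for }\|\gamma\|\ge R.$$
Every fixed law whose CF vanishes at infinity is regular. This includes every fixed law with a density. In growing dimension, examples are vectors with covariance bounded in operator norm, perturbed by independent isotropic Gaussian noise of fixed variance.

Define
$$\Lambda(\lambda)=\log I_0(\lambda)=\log\frac1{2\pi}\int_0^{2\pi}e^{\lambda\cos\theta}d\theta,\qquad\Lambda^*(r)=\sup_{\lambda\ge0}\{\lambda r-\Lambda(\lambda)\}.$$
The function $\Lambda^*$ is a convex increasing homeomorphism from $[0,1]$ onto $[0,\infty]$, with $\Lambda^*(r)\sim r^2$ at zero. Its inverse $g$ is concave, and for finite $c$,
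$$g(c)=\inf_{\lambda>0}\frac{c+\Lambda(\lambda)}\lambda.$$
We also use the product formula $I_0(\lambda)=\prod_k(1+\lambda^2/j_k^2)$, where $j_k$ are the positive zeros of $J_0$. It shows that $x\mapsto\Lambda(\sqrt x)$ is concave and increasing.

Put $c_n=d\log T_n/n$. In the next two lemmas the laws are regular and $T_n\to\infty$. The first lemma bounds the spurious peaks, including those where only one of $\alpha,\beta$ is large.

**Lemma 2.** *Let $\limsup c_n\le c<\infty$ and $\epsilon>0$. For all sufficiently large $R$,*
$$\limsup_n\ \mathbb E\sup_{3R\le\|\gamma\|\le T_n}|\Delta_n(\gamma)|\le g(c)+\epsilon.$$

*Proof.* Choose $\lambda>0$ with $(c+\Lambda(\lambda))/\lambda\le g(c)+\epsilon/3$, and put $\delta=\lambda\epsilon/6$. For $|\zeta|=1$ and $w\in\mathbb D$, define on the torus $|u|=|v|=1$ the function
$$f_{\zeta,w}(u,v)=\lambda\operatorname{Re}\big(\zeta u(v-w)\big)-\Lambda(\lambda|v-w|).$$
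This family is compact in the uniform norm. Let $\mathcal F$ be a finite $\delta$-net inside it.

Put $U_j=e^{i\alpha^TX_j}$, $V_j=e^{i\beta^TY_j}$ and $w=\frac1n\sum_jV_j$. Then $\Delta_n(\gamma)=\frac1n\sum_jU_j(V_j-w)$ and $\frac1n\sum_j|V_j-w|^2\le1$. Concavity gives $\frac1n\sum_j\Lambda(\lambda|V_j-w|)\le\Lambda(\lambda)$. Choosing $\zeta$ with $\zeta\Delta_n(\gamma)=|\Delta_n(\gamma)|$, we obtain
$$n\lambda|\Delta_n(\gamma)|\le n(\Lambda(\lambda)+\delta)+\max_{f\in\mathcal F}\sum_jf(U_j,V_j).\tag{4}$$

For $f\in\mathcal F$ and every $v$, the average of $e^{f(u,v)}$ over $u$ equals $1$. By Fejér's theorem, $e^f$ is therefore uniformly within $\delta/2$ of a finite sum $1+\sum_{k\ne0}\sum_lp_{kl}u^kv^l$. If $\|\alpha\|\ge R$ and $k\ne0$, then $|\mathbb EU_1^kV_1^l|=|\phi(k\alpha,l\beta)|\le\eta(R)$. So, for large $R$, we have $\mathbb Ee^{f(U_1,V_1)}\le1+\delta$ for all $f\in\mathcal F$. With (4), this gives
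$$\mathbb Ee^{n\lambda|\Delta_n(\gamma)|}\le|\mathcal F|e^{n(\Lambda(\lambda)+2\delta)}.\tag{5}$$
Exchanging $X$ and $Y$ shows that (5) also holds when $\|\beta\|\ge R$. Hence it holds whenever $\|\gamma\|\ge2R$.

It remains to pass to the supremum. Take $R\ge1$, and choose $\rho\le1$ with $2\sqrt{2\omega(\rho)}\le\epsilon/3$. Translating the sample by $-Z_0$ leaves $|\Delta_n|$ unchanged. For $s=(s_1,s_2)$, bilinearity of the covariance and Cauchy–Schwarz therefore give $|\Delta_n(\gamma)|\le|\Delta_n(\gamma+s)|+D(s)$, where
$$D(s)=\Big(\frac1n\sum_j|e^{is_1^T(X_j-X_0)}-1|^2\Big)^{1/2}+\Big(\frac1n\sum_j|e^{is_2^T(Y_j-Y_0)}-1|^2\Big)^{1/2}.$$
For $s\in B_\rho$ we have $\mathbb ED(s)\le\epsilon/3$. Averaging over $s\in B_\rho$ and applying Jensen's inequality,
$$\sup_{3R\le\|\gamma\|\le T_n}|\Delta_n(\gamma)|\le\frac1{\operatorname{vol}B_\rho}\int_{B_\rho}D(s)\,ds+\frac1{n\lambda}\log\Big(\frac1{\operatorname{vol}B_\rho}\int_{2R\le\|t\|\le T_n+\rho}e^{n\lambda|\Delta_n(t)|}dt\Big).$$
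By (5) and Jensen's inequality, the expectation of the right side is at most
$$\frac\epsilon3+\frac{d\log(1+T_n/\rho)+\log|\mathcal F|}{n\lambda}+\frac{\Lambda(\lambda)+2\delta}\lambda.$$
Since $\log(1+T_n/\rho)\sim\log T_n$, the claim follows. ∎

To show that peaks of this height occur, we tilt the law $P$ of $Z$. Let $r\in(0,1)$ satisfy $\Lambda^*(r)<\liminf c_n$. Choose $r'>r$ and $\tau$ with $\Lambda^*(r')<\tau<\liminf c_n$, and choose $\lambda$ with $\Lambda'(\lambda)=r'$. Write
$$q(\theta)=e^{\lambda\cos\theta-\Lambda(\lambda)}=\sum_{k\in\mathbb Z}q_ke^{ik\theta}.$$
Here $q_0=1$, $q_{\pm1}=r'$ and $0\le q_k=I_{|k|}(\lambda)/I_0(\lambda)\le\lambda^{|k|}/|k|!$.

Let $\mu$ be the uniform law on $\Gamma=\{(\alpha,\beta):\|\alpha\|,\|\beta\|\in[T_n/4,T_n/2]\}\subset B_{T_n}$. For $\gamma\in\Gamma$, put
$$m_\gamma=\mathbb Eq(\gamma^TZ),\qquad P_\gamma(dz)=\frac{q(\gamma^Tz)}{m_\gamma}P(dz),\qquad L_\gamma=\prod_{j=1}^n\frac{q(\gamma^TZ_j)}{m_\gamma}.$$
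Finally, define
$$G_\gamma=\{|\Delta_n(\gamma)|\ge r,\ L_\gamma\le e^{n\tau}\},\qquad M_n=\int L_\gamma\mathbf 1_{G_\gamma}\,\mu(d\gamma).$$

**Lemma 3.** *The value of $\Delta(\gamma)$ under the law $P_\gamma$ tends to $r'$, uniformly in $\gamma\in\Gamma$. Under $P$, we have $\mathbb EM_n\to1$. Moreover, for any integers $K=K_n\ge2$ with $\log K=o(\log T_n)$,*
$$\mathbb EM_n^2\le e^{C_\lambda n\delta_K}+o(1),\qquad\delta_K=\eta(K)+\lambda^K/K!,$$
*where $C_\lambda$ depends only on $\lambda$.*

*Proof.* The CF of $P_\gamma$ at $t$ is $m_\gamma^{-1}\sum_kq_k\phi(t+k\gamma)$. If $t$ is one of $0$, $\gamma$, $(\alpha,0)$, $(0,\beta)$, then each vector $t+k\gamma$ is either zero or has norm at least $T_n/4$. So, uniformly on $\Gamma$, $m_\gamma\to1$, and this CF tends to $r'$ at $\gamma$ and to zero at $(\alpha,0)$ and $(0,\beta)$. This proves the first claim.

By Chebyshev's inequality, in $P_\gamma^{\otimes n}$-probability and uniformly on $\Gamma$, we have $\Delta_n(\gamma)\to r'$ and
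$$\tfrac1n\log L_\gamma=\lambda\operatorname{Re}\phi_n(\gamma)-\Lambda(\lambda)-\log m_\gamma\to\Lambda^*(r')<\tau.$$
Thus $\mathbb EM_n=\int P_\gamma^{\otimes n}(G_\gamma)\,\mu(d\gamma)\to1$.

For the second moment, take $n$ so large that $K\le T_n/4$. Call $(\gamma,\gamma')$ *resonant* if $\|k\gamma+l\gamma'\|<K$ for some integers with $1\le|k|,|l|\le K$. We have
$$\mathbb E\,q(\gamma^TZ)q(\gamma'^TZ)=\sum_{k,l}q_kq_l\,\phi(k\gamma+l\gamma').$$
For a non-resonant pair, every term with $0<\max(|k|,|l|)\le K$ has $|\phi|\le\eta(K)$. The terms with $\max(|k|,|l|)>K$ contribute at most $C_\lambda\lambda^K/K!$. Also $|m_\gamma-1|\le C_\lambda\eta(K)$ and $m_\gamma\ge e^{-2\lambda}$. Therefore $\mathbb EL_\gamma L_{\gamma'}\le e^{C_\lambda n\delta_K}$ for non-resonant pairs.

For resonant pairs we use $\mathbb E[L_\gamma\mathbf 1_{G_\gamma}L_{\gamma'}]\le e^{n\tau}$. Given $\gamma$, the resonant $\gamma'$ lie in $4K^2$ balls of radius $K$. Since $\operatorname{vol}\Gamma\ge\frac14\operatorname{vol}B_{T_n/2}$, these pairs contribute at most
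$$16K^2(2K/T_n)^de^{n\tau}=\exp\{n\tau-(1-o(1))nc_n\}\to0.\qquad∎$$

**Theorem 3.** *For every regular sequence of laws and every $T_n\to\infty$,*
$$\kappa_n(T_n)-\max\Big\{\kappa,\ g\Big(\frac{d\log T_n}n\Big)\Big\}\longrightarrow0\quad\text{almost surely.}$$

*Proof.* By (F1), we may replace $\kappa_n(T_n)$ by its expectation. It then suffices to work along subsequences on which $c_n\to c\in[0,\infty]$. Both lemmas apply along subsequences.

*Upper bound.* If $c=\infty$, use $\kappa_n\le1=g(\infty)$. Otherwise $d/n\to0$. Fix $\epsilon>0$ and take $R$ from Lemma 2. For the radius $T=3R$ and any $\rho>0$, Markov's inequality gives $\nu(B_\rho)\ge1-9R^2d/(n\rho^2)\to1$. Proposition 1 then gives $H_n(3R)\to0$, and Theorem 2 gives $\mathbb E\kappa_n(3R)\le\kappa+o(1)$.

The suprema of $|\Delta_n|$ over $B_{3R}$ and over the remaining shell both concentrate by (F1). Hence $\mathbb E\kappa_n(T_n)\le\max\{\kappa,g(c)+\epsilon\}+o(1)$.

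*Lower bound.* Outside $B_{T_n}$ we have $|\Delta|\le2\eta(T_n/2)$. Therefore
$$\mathbb E\kappa_n(T_n)\ge(1-1/n)\|\Delta\|_{T_n}\ge\kappa-o(1).$$
Now let $0<r<g(c)$, and apply Lemma 3 with $K$ fixed. If $M_n>0$, then $\kappa_n(T_n)\ge r$. By (F1) and Cauchy–Schwarz, for large $n$,
$$\exp\Big\{-\frac n{18}\big(r-\mathbb E\kappa_n(T_n)\big)_+^2\Big\}\ge\mathbb P(\kappa_n(T_n)\ge r)\ge\frac{(\mathbb EM_n)^2}{\mathbb EM_n^2}\ge\frac12e^{-C_\lambda n\delta_K}.$$
Thus $\limsup(r-\mathbb E\kappa_n(T_n))_+^2\le18C_\lambda\delta_K$. Let $K\to\infty$, and then $r\uparrow g(c)$. ∎

**Corollary 2.** *Fix a law whose CF vanishes at infinity, and let $T_n\to\infty$. Then $\kappa_n(T_n)\to\kappa$, almost surely or in probability, if and only if*
$$\limsup_{n\to\infty}\frac{d\log T_n}n\le\Lambda^*(\kappa).\tag{6}$$
*If the inequality is strict and $\mathbb E\|Z\|^2<\infty$, then $\mathbb E|\kappa_n(T_n)-\kappa|=O(n^{-1/2})$.*

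*Proof.* The equivalence follows from Theorem 3, because $g$ is continuous and strictly increasing.

If (6) is strict, then $\kappa>0$. Choose $R$ so large that $\|\Delta\|_{3R}=\kappa$ and the upper limit in Lemma 2 is below $\kappa$. By (F1), the supremum over the shell exceeds $\kappa$ with exponentially small probability. Outside that event, $|\kappa_n(T_n)-\kappa|\le\|\Delta_n-\Delta\|_{3R}$. The right side has expectation $O(n^{-1/2})$ by Theorem 2 and Property 3 of Proposition 1. ∎

Thus every dependent pair with a joint density admits exponentially growing radii, which Theorem 1 excludes.

**Smoothed estimator.** The same conditions govern the bandwidth.

**Corollary 3.** *Theorem 3, the equivalence in Corollary 2, and the assertions about $\kappa_n(T_n)$ in Corollary 1 remain true with $\widetilde\kappa_n(1/T_n)$ in place of $\kappa_n(T_n)$.*

*Proof.* For every integer $\ell\ge1$,
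$$e^{-1/(2\ell^2)}\kappa_n(T_n/\ell)\le\widetilde\kappa_n(1/T_n)\le\kappa_n(\ell T_n)+e^{-\ell^2/2}.$$
Replacing $T_n$ by $\ell^{\pm1}T_n$ multiplies $c_n$ by $1+o(1)$. By concavity, this changes $g(c_n)$ by $o(1)$. The replacement also leaves the condition $H_n(T_n)\to0$ unchanged. This follows from (3), since (F4) gives $\mathcal R(T)\le\mathcal R(\ell T)\le n^{-1/2}+C\ell\mathcal R(T)$. Apply the results for the direct estimator to both sides, and let $\ell\to\infty$. ∎

### 3.3 Estimator optimality

We now show that no other statistic detects dependence beyond the threshold given by $\Lambda^*$. Fix $r\in(0,1)$ and let $T_n\to\infty$. Consider testing the independent law $N(0,\mathrm{Id})$ against the class $\mathcal A_n$ of all laws that have a density and satisfy $\|\Delta\|_{T_n}\ge r$. Let $\mathcal E_n$ be the infimum, over all tests based on $n$ observations, of the type I error plus the worst type II error.

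**Theorem 4.**

1. *If $\limsup c_n<\Lambda^*(r)$, then $\mathcal E_n\to0$. This is achieved by rejecting when $\kappa_n(T_n)>r_0$, for any fixed $r_0$ with $g(\limsup c_n)<r_0<r$.*
2. *If $\liminf c_n>\Lambda^*(r)$ and $d\log\log n=o(n)$, then $\mathcal E_n\to1$.*

*Proof.* In part 1, Theorem 3 shows that the type I error tends to zero. This holds for every regular sequence of independent laws. Under any law in $\mathcal A_n$, we have $\mathbb E\kappa_n(T_n)\ge(1-1/n)r$. By (F1), the type II error tends to zero uniformly.

In part 2, apply Lemma 3 with $P=N(0,\mathrm{Id})$, $\eta(R)=e^{-R^2/2}$ and $K=\lceil\log n\rceil$. The assumptions give $\log K=o(\log T_n)$, and we have $n\delta_K\to0$. Hence $\mathbb E(M_n-1)^2\to0$.

The likelihood ratio $\overline L=\int L_\gamma\,\mu(d\gamma)$ satisfies $\overline L\ge M_n$ and $\mathbb E\overline L=1$. Therefore
$$\mathbb E|\overline L-1|\le(1-\mathbb EM_n)+\mathbb E|M_n-1|\to0.$$
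So the total variation distance between $\int P_\gamma^{\otimes n}\mu(d\gamma)$ and $P^{\otimes n}$ tends to zero. By the first claim of Lemma 3, all $P_\gamma$ belong to $\mathcal A_n$ for large $n$. Thus $\mathcal E_n\to1$. ∎

In this regime, detecting dependence of size $r$ at frequencies up to $T$ takes $(1+o(1))\,d\log T/\Lambda^*(r)$ observations, and KacIM attains the constant.

### 3.4 Comparison to related results

**Uniform laws and error bounds.** General criteria for uniform laws of large numbers use random covering numbers (Vapnik and Chervonenkis, 1981). Two-sided bounds are also known for random trigonometric sums on compact groups (Marcus and Pisier, 1981; Talagrand, 2021). Theorem 2 concerns Euclidean balls, uses a single integral of $\phi$, and has constants that do not depend on the dimension.

For $T\ge1$, the bound of Sriperumbudur and Szabó (2015) has order $\sqrt{d\log((2+T)(1+\mathbb E\|Z\|^2))/n}$. Theorem 2 and Proposition 1 give
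$$\mathbb E\|\phi_n-\phi\|_T\le C\sqrt{\frac{1+\log\det(\mathrm{Id}+2T^2\Sigma)}n}.$$
This is never of larger order, and it can tend to zero when $d\gg n$.

The square root in Theorem 2 cannot be improved. For a standard Gaussian law with $c_n\to c$, we have $H_n(T_n)\le c+o(1)$. By Theorem 3 the error tends to $g(c)$, and $g(c)\sim\sqrt c$ as $c\to0$.

**Origins of the techniques.** Passing from a random translation-invariant metric to its mean follows Marcus (1981) and Marcus and Pisier (1981). Packing by Gaussian shifts follows Kuelbs and Li (1993). Bounding a maximum by an exponential integral goes back to Salem and Zygmund (1954). The form of the limit in Theorem 3 parallels the random energy model (Derrida, 1981), and combining a weak second-moment bound with concentration is due to Frieze (1990). Truncated likelihood ratios are standard in testing (Ingster and Suslina, 2003). Our periodic alternatives resemble those of Bruna et al. (2021).

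## 4 Conclusion

**Results.** We replaced the sufficient condition $\log T_n=o(n)$ by exact conditions. For every law with non-constant marginals, $\Delta_n$ converges uniformly on $B_{T_n}$ precisely when $H_n(T_n)\to0$. For regular laws, the estimator is asymptotically $\max\{\kappa,g(d\log T_n/n)\}$. This gives the consistency threshold (6), whose constant is also optimal among all tests.

**Limitations.** For dependent laws whose CF does not decay, our criterion characterizes uniform convergence of $\Delta_n$, but we prove only that it is sufficient for convergence of $\kappa_n(T_n)$. The two bounds in Theorem 2 differ by a square root, so they do not give the exact rate for each law. The impossibility result in Theorem 4 requires $d\log\log n=o(n)$. All results concern the global maximum, which a gradient method need not find.

**Potential applications and future work.** Theorem 3 gives an asymptotic noise level that can guide the choice of radius or bandwidth. It also quantifies the effect of dimension: for regular laws with $d$ proportional to $n$ and $T_n\to\infty$, the estimator tends to $1$ even under independence. Natural next problems are the exact limit for discrete labels $Y$, and for bounded radius with $d$ proportional to $n$.
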